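\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fC}{\mathfrak{C}}

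\title{A Short Regret Analysis for Performative Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jagadeesan, Zrnic, and Mendler-D\"unner bounded the regret of their performative confidence bounds algorithm in terms of the \emph{sequential zooming dimension}, a quantity defined by eliminating models in random order. We give a short proof of this theorem, for the same algorithm and under the same assumptions, that never analyzes the random order. The key observation is that at a scale four times coarser than the algorithm's own, the test in the definition eliminates nothing. The definition then becomes a deterministic covering bound, and the theorem follows by summing over phases. The proof also shows that the bound holds with high probability and for any deployment order. Our constants are explicit. The one in the leading term depends on the ambient dimension, and we show that the theorem is false without such a dependence.
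\end{abstract}

\section{Introduction}

A prediction that people act on can change the data it is later judged against. In the framework of \citet{perdomo20}, deploying a model $\theta$ induces a distribution $\cD(\theta)$, and the model is scored by its \emph{performative risk} $\PR(\theta):=\E_{z\sim\cD(\theta)}\,\ell(z;\theta)$. A learner who does not know the map $\cD(\cdot)$ must try out models $\theta_1,\dots,\theta_T$, at the price of the \emph{performative regret}
\[
\Reg(T):=\E\sum_{t=1}^T\Delta(\theta_t),\qquad \Delta(\theta):=\PR(\theta)-\PR(\thetaPO),
\]
where $\thetaPO$ minimizes $\PR$.

\citet{jzm22} observed that samples from one induced distribution yield confidence bounds on the risk of every model. They turned these bounds into a phased elimination algorithm whose guarantee needs no smoothness of the loss in $\theta$. Each phase walks through a net in random order and skips the points that earlier deployments have made unnecessary. Their sequential zooming dimension is designed to measure this saving.

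Their proof accordingly follows the random walk through the net and compares the noisy eliminations with idealized ones. This is the delicate part of the argument, and it suggests a question: \emph{can the same regret bound be proved without tracking which net points are skipped?}

\subsection{Our contribution}

We answer this question with a new proof of the main theorem of \citet{jzm22}, which is Theorem~3 in the arXiv version of their paper.

\begin{theorem}[Informal]
For an $\epsilon$-sensitive distribution map and a loss that is $L_z$-Lipschitz in the data, the performative confidence bounds algorithm has regret
$\tilde\cO\big(\sqrt T+T^{\frac{d+1}{d+2}}(L_z\epsilon)^{\frac d{d+2}}\big)$, where $d$ is the sequential zooming dimension.
\end{theorem}

\paragraph{A change of scale.} Every model that is active in a phase with net radius $s$ has suboptimality at most $16L_z\epsilon s$. At scale $4s$, this number is exactly the elimination threshold in the definition of the sequential zooming dimension. Valid confidence bounds never overstate suboptimality, so at that scale no active model is eliminated, in any order. The definition therefore bounds an ordinary covering number, and we can afford to charge the algorithm for its entire net.

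\paragraph{Consequences for the analysis.} What remains is a deterministic argument on a standard uniform convergence event, with one cutoff for all phases. It gives a high-probability bound for any deployment order. It also avoids two steps of the original proof that are not justified as written (Section~\ref{sec:compare}).

\subsection{Related work}

\paragraph{Performative prediction.} The closest work is that of \citet{jzm22}, and we know of no other proof of their theorem. The algorithm, the confidence bounds, and the definitions are theirs. So are the upper bound in Lemma~\ref{lem:gap}, the clean event, and the estimate in Lemma~\ref{lem:active}, all of which we prove again here. Our new ingredient is Lemma~\ref{lem:count}. \citet{park24} analyze different, parameter-free algorithms. They bound the suboptimality of the returned model through a near-optimality dimension, with constants that depend on the ambient dimension. For surveys of the area, see \citet{hardt23} and \citet{kehrenberg26}.

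\paragraph{Continuum-armed bandits.} Successive elimination goes back to \citet{evendar02} and the zooming dimension to \citet{kleinberg08}. Splitting the regret at a cutoff is the standard way to finish a zooming analysis \citep[Chapter~4]{slivkins19}. We use the phase-by-phase form of this calculation, as in \citet{feng22}; see also \citet{potfer26}. The volume argument by which we pass between scales is classical. These works do not consider the sequential zooming dimension.

\subsection{Preliminaries}\label{sec:prelim}

We keep the setting of \citet{jzm22}. The parameter space $\Theta$ lies in the Euclidean unit ball of $\mathbb R^{d_\Theta}$, the loss takes values in $[0,1]$, and step $t$ reveals $m_0$ fresh i.i.d.\ samples from $\cD(\theta_t)$. The loss is $L_z$-Lipschitz in $z$. The distribution map is $\epsilon$-sensitive, meaning that the Wasserstein-1 distance between $\cD(\phi)$ and $\cD(\theta)$ is at most $\epsilon\|\phi-\theta\|$. As usual, we take the measurability of suprema and of the algorithm's choices for granted.

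Write $\alpha:=L_z\epsilon$ and $\DPR(\phi,\theta):=\E_{z\sim\cD(\phi)}\,\ell(z;\theta)$. Coupling $\cD(\phi)$ with $\cD(\theta)$ gives
\begin{equation}\label{eq:lip}
|\DPR(\phi,\theta)-\PR(\theta)|\le\alpha\|\phi-\theta\|\qquad\text{for all }\phi,\theta\in\Theta.
\end{equation}
The learner knows a bound $\fC$ on the Rademacher complexity of the loss. That is, for all $\phi\in\Theta$ and $n\ge1$,
\begin{equation}\label{eq:rad}
\E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{j=1}^n\sigma_j\,\ell(z_j;\theta)\Big|\le\frac{\fC}{\sqrt n},
\end{equation}
where the samples $z_j\sim\cD(\phi)$ and the uniform signs $\sigma_j$ are independent.

Let $\Ball_s(\theta):=\{\theta'\in\Theta:\|\theta'-\theta\|\le s\}$. An \emph{$s$-cover} of $\cA\subseteq\Theta$ is a set $\cS\subseteq\cA$ whose $s$-balls cover $\cA$. It is \emph{minimal} if it has the fewest possible points. The requirement $\cS\subseteq\cA$ is implicit in the original analysis, which applies its bound on active models to the net points.

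\section{Certifying suboptimality with performative feedback}\label{sec:lemmas}

This section states the two deterministic facts behind the proof. Both are proved in Appendix~\ref{app:lemmas}.

\subsection{The certified gap}

Suppose we know $\cD(\phi)$ for every $\phi$ in a finite set $\cP\subseteq\Theta$. By \eqref{eq:lip}, this gives a lower bound on $\PR(\theta)$ and an upper bound on $\PR(\thetaPO)$. We call their difference the \emph{certified gap}:
\begin{equation}\label{eq:gap}
G_\cP(\theta):=\max_{\phi\in\cP}\big(\DPR(\phi,\theta)-\alpha\|\phi-\theta\|\big)-\inf_{\theta'\in\Theta}\min_{\phi\in\cP}\big(\DPR(\phi,\theta')+\alpha\|\phi-\theta'\|\big),
\end{equation}
with $G_\emptyset:=-\infty$. In the notation of \citet{jzm22}, this is $\PR_{\mathrm{LB}}(\theta)-\PR_{\min}$. It never exceeds the true gap, and it is accurate once $\cP$ has points near both $\theta$ and $\thetaPO$.

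\begin{lemma}[Certified gap]\label{lem:gap}
For every nonempty finite $\cP\subseteq\Theta$ and every $\theta\in\Theta$,
\[
\Delta(\theta)-2\alpha\,\dist(\theta,\cP)-2\alpha\,\dist(\thetaPO,\cP)\;\le\;G_\cP(\theta)\;\le\;\Delta(\theta).
\]
\end{lemma}

\subsection{Sequential zooming dimension at a coarser scale}

For $r>0$, let $\cE_r:=\{\theta:16\alpha r\le\Delta(\theta)<32\alpha r\}$. The following is Definition~3 of \citet{jzm22}, written in terms of $G$ and with its unspecified constant given a name.

\begin{definition}[Sequential zooming dimension]\label{def:seq}
An instance has sequential zooming dimension $d\ge0$, with multiplier $K\ge1$, if the following holds for all $0<r\le s\le1$ and every minimal $s$-cover $\cS$ of a subset of $\{\theta:\Delta(\theta)\le16\alpha s\}$. Order $\cS$ uniformly at random, and let $\cP(\theta)$ be the set of points that precede $\theta$. Then the expected number of $\theta\in\cS\cap\cE_r$ satisfying
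\begin{equation}\label{eq:test}
\inf_{\theta'\in\Ball_s(\theta)}G_{\cP(\theta)}(\theta')\le4\alpha s
\end{equation}
is at most $K(3/s)^d$.
\end{definition}

The ordinary zooming dimension is defined in the same way, except that every point of $\cS\cap\cE_r$ is counted. By Lemma~\ref{lem:gap}, condition \eqref{eq:test} holds automatically when $\Delta(\theta)\le4\alpha s$. Invoking the definition at scale $4s$ therefore removes the condition.

\begin{lemma}[Counting the whole net]\label{lem:count}
Let $d$ and $K$ be as in Definition~\ref{def:seq}, and set $M:=11^{d_\Theta}K$. If $0<r\le s<2$ and $\cS$ is a minimal $s$-cover of a set $\cA\subseteq\{\theta:\Delta(\theta)\le16\alpha s\}$, then
\[
|\cS\cap\cE_r|\le M(3/s)^d.
\]
\end{lemma}

In particular, the two zooming dimensions admit the same exponents and differ only in their multipliers. This is consistent with the example separating them in \citet[Appendix~D.2]{jzm22}, which holds the multiplier fixed at one.

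\section{Regret of the performative confidence bounds algorithm}

\subsection{Algorithm overview}

Algorithm~\ref{alg:pcb} is the algorithm of \citet{jzm22} in our notation. Here $\widehat\DPR(\phi,\cdot)$ is the average loss over the samples collected from $\phi$ in the current phase, $\widehat G_\cP$ is \eqref{eq:gap} with $\widehat\DPR$ in place of $\DPR$, and
\[
b:=\frac{(2\fC+3\sqrt{\log T})^2}{m_0}.
\]
The algorithm stops after $T$ steps. If $\alpha=0$, we read $r_p$ as $\infty$.

\begin{algorithm}[ht]
\caption{Performative confidence bounds \citep{jzm22}}\label{alg:pcb}
\begin{algorithmic}[1]
\State $\cA\gets\Theta$ \Comment{Active models}
\For{phase $p=0,1,\dots$}
\State $\gamma_p\gets2^{-p}$, \ $r_p\gets\gamma_p/\alpha$, \ $n_p\gets\lceil b/\gamma_p^2\rceil$
\State $\cS\gets$ a minimal $r_p$-cover of $\cA$, \ $\cP\gets\emptyset$ \Comment{The net of phase $p$}
\While{$\cS\ne\emptyset$}
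\State Pick $\phi\in\cS$ uniformly at random \label{line:pick}
\State Deploy $\phi$ for $n_p$ steps and move it from $\cS$ to $\cP$
\State $\cA\gets\{\theta\in\cA:\widehat G_\cP(\theta)\le2\gamma_p\}$ \label{line:test}
\State $\cS\gets\{\theta\in\cS:\Ball_{r_p}(\theta)\cap\cA\ne\emptyset\}$ \label{line:skip}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret bound}

\begin{theorem}[Main regret bound]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $d$ be the sequential zooming dimension, with multiplier $K$, and let $M=11^{d_\Theta}K$. Whenever $b\ge1$, Algorithm~\ref{alg:pcb} satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le337\max\Big\{T^{\frac{d+1}{d+2}}\big(M(3\alpha)^d\,b\big)^{\frac1{d+2}},\ \sqrt{bT}\Big\}.
\end{equation}
In particular, if $\mathcal B:=\sqrt{\log T}+\fC$ and $m_0=o(\mathcal B^2)$, then
\begin{equation}\label{eq:original}
\Reg(T)=\cO\Bigg(T^{\frac{d+1}{d+2}}\bigg(\frac{(L_z\epsilon)^d\mathcal B^2}{m_0}\bigg)^{\frac1{d+2}}+\sqrt T\,\frac{\mathcal B}{\sqrt{m_0}}\Bigg).
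\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Equation~\eqref{eq:original} is the statement of \citet{jzm22}. The constant in its second term is absolute, and the constant in its first term is at most an absolute multiple of $M^{1/(d+2)}$.

\begin{remark}[Any order, with high probability]
The proof bounds $\sum_t\Delta(\theta_t)$ by the right-hand side of \eqref{eq:main} with probability at least $1-T^{-3}$. It allows line~\ref{line:pick} to be replaced by any rule based on past observations.
\end{remark}

\subsection{Comparison with the original analysis}\label{sec:compare}

The proof in \citet[Appendix~B]{jzm22} has six lemmas. Three establish the clean event and control the active set, and we keep their content in a shorter form. The fourth couples the algorithm with a random enumeration of the net. The last two treat early and late phases separately, each with its own cutoff and optimization, and the second of them also tracks the phases in which each suboptimality band can appear. We replace these three lemmas by Lemma~\ref{lem:count} and one sum over phases.

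This also avoids two difficulties. First, the coupling in their Appendix~B.3 equates the algorithm's confidence bounds, which use the \emph{deployed} predecessors of a net point, with bounds that use \emph{all} its predecessors. These can differ once a point has been skipped. Since $G_\cP$ grows with $\cP$, surviving the first test does not imply surviving the second. We never compare the two. Second, their Appendix~B.4 takes the net to be a single active model whenever $r_p\ge1$. Since $\Theta$ can have diameter $2$, this is guaranteed only for $r_p\ge2$. Lemma~\ref{lem:count} covers the scales in between.

\subsection{Dependence on the ambient dimension}

The original statement does not say what its constant may depend on, although its proof displays no dependence on $d_\Theta$. One might therefore suspect that the factor $11^{d_\Theta}$ in $M$ is the price of a shorter argument. In fact, no valid version of \eqref{eq:original} has a constant that is uniform over ambient dimensions.

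\begin{proposition}\label{prop:lower}
For every sufficiently large even $d_\Theta$, there is an instance with $d=0$, $K=\fC=m_0=1$, and $\alpha=3/64$ on which Algorithm~\ref{alg:pcb} has $\Reg(T)\ge T/5$ at the horizon $T=\lfloor e^{d_\Theta/800}\rfloor$.
\end{proposition}

On these instances, \eqref{eq:original} reads $\cO(\sqrt{T\log T})$. Its constant must therefore be exponential in $d_\Theta$, as it is in \eqref{eq:main}. The construction is in Appendix~\ref{app:lower} and plays no role in the proof of Theorem~\ref{thm:main}.

\begin{remark}[Dimension-free cases]\label{rem:free}
The ambient dimension enters only through Lemma~\ref{lem:count}. If $\Theta$ has diameter at most $1$ and $d$ is the ordinary zooming dimension with multiplier $K$, then the conclusion of that lemma, and hence \eqref{eq:main}, holds with $M=K$. Moreover, on every instance with $b\ge1$, the proof also gives $\Reg(T)\le81\max\{2\alpha T,\sqrt{bT}\}$. Thus the regret is $\cO(\sqrt{bT})$ with an absolute constant as $\epsilon\to0$.
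\end{remark}

\section{Future directions}

\paragraph{The multiplier at fine scales.} Proposition~\ref{prop:lower} exploits the one phase with $1<r_p<2$. We do not know whether \eqref{eq:main} holds for the sequential zooming dimension with $M=\cO(K)$ when $\Theta$ has diameter at most $1$. A proof would have to account for the information lost by skipping net points.

\paragraph{Choosing the order.} Theorem~\ref{thm:main} leaves the learner free to choose the deployment order. It would be useful to know whether some order, such as deploying the smallest certified gap first, provably improves the constant.

\appendix

\section{Proofs from Section~\ref{sec:lemmas}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gap}}

By \eqref{eq:lip}, the maximum in \eqref{eq:gap} lies between $\PR(\theta)-2\alpha\,\dist(\theta,\cP)$ and $\PR(\theta)$. For the same reason the infimum is at least $\PR(\thetaPO)$, and taking $\theta'=\thetaPO$ shows that it is at most $\PR(\thetaPO)+2\alpha\,\dist(\thetaPO,\cP)$. Subtracting gives the claim. \qed

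\subsection{Proof of Lemma~\ref{lem:count}}

First, $\cS\cap\cE_r$ can be covered by at most $K(3/s)^d$ balls of radius $4s$. If $4s>1$, one ball covers all of $\Theta$, and $K(3/s)^d\ge1$. Otherwise, let $\cC$ be a minimal $4s$-cover of $\cS\cap\cE_r$. Every $\theta\in\cC$ lies in $\cE_r$ and, by Lemma~\ref{lem:gap}, satisfies
\[
G_\cP(\theta)\le\Delta(\theta)\le4\alpha\cdot4s\qquad\text{for every }\cP.
\]
So Definition~\ref{def:seq} at scale $4s$ counts every point of $\cC$ in every ordering, and $|\cC|\le K(3/(4s))^d$.

Second, a Euclidean ball $B$ of radius $4s$ contains at most $11^{d_\Theta}$ points of $\cS$. Let $B'$ be the concentric ball of radius $5s$, and let $Q$ be a maximal subset of $\cA\cap B'$ with pairwise distances greater than $s$. The balls of radius $s/2$ around the points of $Q$ are disjoint and fit inside a ball of radius $11s/2$, so $|Q|\le11^{d_\Theta}$. By maximality, $Q$ is an $s$-cover of $\cA\cap B'$, which contains every point of $\cA$ within distance $s$ of $\cS\cap B$. Hence $(\cS\setminus B)\cup Q$ is an $s$-cover of $\cA$, and minimality of $\cS$ gives $|\cS\cap B|\le|Q|$.

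Multiplying the two bounds proves the lemma. \qed

\section{Regret analysis of Algorithm~\ref{alg:pcb}}\label{app:regret}

\subsection{Clean event}

The only outside result we need is the textbook uniform convergence bound \citep[Theorem~4.10]{wainwright19}. Let $\mathcal F$ be a class of functions with values in $[-1,1]$, let $z_1,\dots,z_n$ be i.i.d., and let $\delta\ge0$. Then, with probability at least $1-e^{-n\delta^2/2}$,
\[
\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j=1}^nf(z_j)-\E f(z_1)\Big|\le2\,\E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j=1}^n\sigma_jf(z_j)\Big|+\delta.
\]
Condition on the history up to the moment a model $\phi$ is picked in phase $p$. Its $n=n_pm_0$ samples are then i.i.d.\ from $\cD(\phi)$. Taking $\delta=3\sqrt{(\log T)/n}$ and using \eqref{eq:rad}, we get
\begin{equation}\label{eq:clean}
\sup_{\theta\in\Theta}\big|\widehat\DPR(\phi,\theta)-\DPR(\phi,\theta)\big|\le\frac{2\fC+3\sqrt{\log T}}{\sqrt{n_pm_0}}\le\gamma_p,
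\end{equation}
except with conditional probability at most $T^{-9/2}$. The \emph{clean event} is that \eqref{eq:clean} holds for every estimate completed by time $T$. There are at most $T$ such estimates, so it has probability at least $1-T^{-3}$.

\subsection{Suboptimality of active models}

\begin{lemma}\label{lem:active}
On the clean event, every model that is active at the start of phase $p$ has $\Delta(\theta)\le16\gamma_p$.
\end{lemma}

\begin{proof}
For the initial phase, this holds because $\Delta\le1$. By \eqref{eq:clean}, we have $|\widehat G_\cP-G_\cP|\le2\gamma_p$ whenever line~\ref{line:test} runs in phase $p$. Since $G_\cP(\thetaPO)\le0$ by Lemma~\ref{lem:gap}, the optimum $\thetaPO$ always stays active.

Now let $\theta$ be active at the end of phase $p$, and let $\cP$ be the final deployed set of that phase. Some net point lies within $r_p$ of $\theta$. Line~\ref{line:skip} cannot have removed it, so it was deployed, and $\alpha\,\dist(\theta,\cP)\le\gamma_p$. The same holds for $\thetaPO$. As $\theta$ passed the last test of the phase, Lemma~\ref{lem:gap} gives
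\[
\Delta(\theta)\le G_\cP(\theta)+4\gamma_p\le\widehat G_\cP(\theta)+6\gamma_p\le8\gamma_p=16\gamma_{p+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume the clean event, and let $\cS_p$ be the full net chosen at the start of phase $p$. By Lemma~\ref{lem:active}, it is a minimal $r_p$-cover of a subset of $\{\theta:\Delta(\theta)\le16\gamma_p\}$. If $r_p\ge2$, it is a single point. Otherwise, each of its suboptimal points lies in a band $\cE_{2^{-j}r_p}$ with $j\ge0$. That band has gaps below $32\cdot2^{-j}\gamma_p$ and, by Lemma~\ref{lem:count}, contains at most $M(3/r_p)^d$ net points. In either case,
\begin{equation}\label{eq:net}
\sum_{\theta\in\cS_p}\Delta(\theta)\le\gamma_p\Big(16+64M(3\alpha/\gamma_p)^d\Big).
\end{equation}

Let $\gamma$ be the smallest positive number satisfying
\[
b\le T\gamma^2\qquad\text{and}\qquad bM(3\alpha/\gamma)^d\le T\gamma^2,
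\]
so that $T\gamma$ is the maximum in \eqref{eq:main}. Each net point is deployed for at most $n_p\le2b/\gamma_p^2$ steps, where we used $b\ge1$. By \eqref{eq:net}, a phase with $\gamma_p>\gamma$ therefore costs at most $160\,T\gamma^2/\gamma_p$. In all other phases, each step costs at most $16\gamma$ by Lemma~\ref{lem:active}. Hence
\[
\sum_{t=1}^T\Delta(\theta_t)\le16\,T\gamma+160\,T\gamma^2\sum_{p:\,2^p<1/\gamma}2^p\le336\,T\gamma.
\]
Failure of the clean event adds at most $T\cdot T^{-3}\le1\le T\gamma$ to the expectation, which proves \eqref{eq:main}.

Finally, $4\mathcal B^2/m_0\le b\le9\mathcal B^2/m_0$. Thus $m_0=o(\mathcal B^2)$ ensures $b\ge1$ for large $T$, and \eqref{eq:original} follows. \qed

\medskip
For the last bound in Remark~\ref{rem:free}, use the cutoff $\gamma=\max\{2\alpha,\sqrt{b/T}\}$ instead. Every phase with $\gamma_p>\gamma$ then has a one-point net and costs at most $32\,T\gamma^2/\gamma_p$, so the same sum gives $\Reg(T)\le(16+64+1)\,T\gamma$.

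\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Parameter space.} Let $d_\Theta=2k$ and $T=\lfloor e^{k/400}\rfloor$. There are unit vectors $x_1,\dots,x_T\in\mathbb R^k$ with $|\langle x_i,x_j\rangle|\le1/10$ for all $i\ne j$. Indeed, by Hoeffding's inequality, independent uniform points of $\{\pm k^{-1/2}\}^k$ violate this with probability at most $T(T-1)e^{-k/200}<1$. Let $\Theta$ consist of the $T$ triples of unit vectors
\[
u_i=(x_i,0),\qquad v_i^\pm=\tfrac14\big(x_i,\pm\sqrt{15}\,x_i\big).
\]
Then $\|u_i-v_i^\pm\|^2=3/2$ and $\|v_i^+-v_i^-\|^2=15/4$, and points in different triples have squared distance at least $9/5$. In particular, all distances exceed $1$. Since $3/2<(4/3)^2<9/5$, a $\frac43$-cover of $\Theta$ needs a point from each triple, and only $u_i$ covers its triple alone. So $\{u_1,\dots,u_T\}$ is the unique minimal $\frac43$-cover.

\paragraph{Distribution map and loss.} Let $\cD(\theta)$ be the point mass at $\theta$, so that $\epsilon=1$. With $\alpha=3/64$ and $z$ in the unit ball, define
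\[
\ell(z;u_i)=\tfrac12+5\alpha+\alpha\|z-u_i\|,\qquad\ell(z;v_i^\pm)=\tfrac12-\alpha\|z-v_i^\pm\|.
\]
This loss takes values in $[0,1]$ and is $\alpha$-Lipschitz in $z$. The samples are deterministic, so $\widehat G_\cP=G_\cP$, and \eqref{eq:rad} holds with $\fC=1$ because $\E|\sum_{j\le n}\sigma_j|\le\sqrt n$. Every $v_i^\pm$ is optimal. Substituting into \eqref{eq:gap} gives $G_\cP(u_i)=\Delta(u_i)=5\alpha$ for every nonempty $\cP$.

\paragraph{Sequential zooming dimension.} For $s\le1$, every $\Ball_s(\theta)$ is a single point. The models $v_i^\pm$ lie in no band. Since $5\alpha>4\alpha s$, a model $u_i$ satisfies \eqref{eq:test} only if it comes first in the ordering. Hence Definition~\ref{def:seq} holds with $d=0$ and $K=1$.

\paragraph{Regret.} Take $m_0=1$. For $p\le3$ we have $r_p\ge8/3$ and $2\gamma_p\ge1/4>5\alpha$. These phases deploy one model each, eliminate nothing, and last $\cO(\log T)$ steps in total. Phase $4$ has $r_4=4/3$, so its net is $\{u_1,\dots,u_T\}$. No $u_i$ is skipped, because its ball contains $v_i^+$, which stays active. The phase therefore runs until the horizon, and for large $k$,
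\[
\Reg(T)\ge\tfrac{15}{64}\big(T-\cO(\log T)\big)\ge T/5.
\]
This proves the proposition. \qed

\end{document}
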